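\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{exam}[thm]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\km}{k_{\max}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}

\title{Nonmonotone averaging in random search: polynomial complexity for convex functions and an exponential gain over monotone isotropic search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
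We study Gaussian random search in which a trial point is accepted if its value does not exceed an exponential average of past function values. The radii and the initial data are random, and the averaging weight is chosen close to one. Let the objective be a convex function composed with a volume-preserving bi-Lipschitz map, so that its valleys may be curved and nonsmooth. We prove that an $\varepsilon$-minimizer is found with high probability after a number of evaluations polynomial in the dimension $n$, the bi-Lipschitz constant, the aspect ratio $\kappa$ of the convex level sets, and logarithms of the remaining data, including $1/\varepsilon$. If the covariance of the steps is averaged too, then every convex function is minimized over a ball with a polynomial bound that involves no condition number. In contrast, on a convex function with $\kappa=O(\sqrt n)$, monotone search with isotropic Gaussian steps needs $e^{\Omega(n)}$ evaluations from an open set of starting points, whatever its radius rule. The same example shows that the dependence $\kappa^2$ of our memory length is optimal up to logarithms. The upper bounds rest on a deviation inequality for Markov chains that are steered by averages of their own past.
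\end{abstract}

\section{Introduction}
We are concerned with the problem
\begin{equation}\label{e.func}
\begin{array}{ll}
\textrm{minimize} & f(x)\\
\textrm{subject to} & x\in\R^n,
\end{array}
\end{equation}
where $n\ge2$, the function $f:\R^n\to\R\cup\{+\infty\}$ need not be differentiable, and only its values are available. We write $f_k=f(x_k)$ and $f^*=\min f$.

\medskip\noindent
{\bf Motivation \& history.} The simplest restricted step method for (\ref{e.func}) uses no model at all. It chooses a radius $\delta_k$, draws a standard Gaussian vector $v_k$, and sets
\begin{equation}\label{e.rs}
x_{k+1}=\left\{\begin{array}{ll}
x_k+\delta_kv_k & \textrm{if } f(x_k+\delta_kv_k)\le T_k,\\
x_k & \textrm{otherwise.}
\end{array}\right.
\end{equation}
The monotone choice $T_k=f_k$ gives the random optimization of {\sc Matyas} \cite{Mat} and the $(1+1)$ evolution strategy. Methods of this kind converge linearly on smooth strongly convex functions, see \cite{GolKKLSZ,StiMG}. It has long been observed that they do badly in narrow valleys, see \cite{OymBS}. The next example, a case of Corollary \ref{c.sep}, shows how much depends on the choice of $T_k$.

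\begin{exam}
Let $f(y,z)=\|y\|+|z|/\sqrt n$, where $y\in\R^{n-1}$ and $z\in\R$, and start from a random point of the ball of radius $1/200$ around $(0,1.01\sqrt n)$. If $T_k=f_k$, then (\ref{e.rs}) needs $e^{\Omega(n)}$ evaluations to get below the value $1/2$, with probability at least $0.9$. This is so even if the radii are chosen with full knowledge of $f$. If $T_k$ is a suitable average of past values, then $O(n^6\log^2n)$ evaluations reach the value $1/200$, with probability at least $0.9$.
\end{exam}

Nonmonotone acceptance was designed for such valleys. In 1986, {\sc Grippo} et al.\ \cite{GriLL} compared a trial value with the largest of the last few values, and {\sc Deng} et al.\ \cite{DenXZ} carried this rule over to trust-region methods. {\sc Zhang \& Hager} \cite{ZhaH} and {\sc Mo} et al.\ \cite{MoLY} replaced the maximum by an average of the form
\begin{equation}\label{e.avg}
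T_{k+1}=\eta_kT_k+(1-\eta_k)f_{k+1},\qquad 0\le\eta_k<1 .
\end{equation}
{\sc Ahookhosh \& Ghaderi} \cite{AhoG}, whose paper is our starting point, cut this average off after finitely many terms. Their experiments on the Nesterov--Chebyshev--Rosenbrock function and similar problems show monotone iterates creeping along the bottom of a valley while nonmonotone ones move about in it. The complexity theory known to us does not explain such gains, since its bounds are no better than the monotone ones, see \cite{CarST,GraS}. Recently, {\sc Ding} et al.\ \cite{DinTV} developed this theory for direct search with the maximum rule. They asked for problem geometries, such as classes of curved valleys, in which nonmonotone acceptance has a provable advantage.

Uphill steps are also used by random walk algorithms. Simulated annealing minimizes convex functions with $\widetilde O(n^{4.5})$ evaluations \cite{KalV,BelLNR}, and cutting plane methods need only $\widetilde O(n^2)$ \cite{LeeSV}. The annealing algorithms follow a prescribed schedule and freeze all parameters while the walk mixes. In (\ref{e.avg}), however, each new value changes the next acceptance test. Such feedback is common in heuristics, for example in late acceptance hill climbing \cite{BurB} and in Gaussian adaptation \cite{KjeT,MulS}, which averages a threshold, a mean and a covariance. Feedback can destroy the equilibrium of a Markov chain, and the standard convergence theory lets the adaptation die out \cite{HaaST,RobR}. We know of no earlier polynomial bound on general convex functions for a search driven by such averages.

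\medskip\noindent
{\bf Content.} We analyse (\ref{e.rs}) with the term (\ref{e.avg}), a constant weight $\eta=1-1/N$, random radii and random initial data. We call $N$ the \emph{memory}. Below, $L$ is a logarithm of the data, including the inverse accuracy and the inverse failure probability.
\begin{itemize}
\item Let $f$ be a convex function whose level sets have aspect ratio at most $\kappa$, composed with a volume-preserving $b$-bi-Lipschitz map. A memory of order $n^4\kappa^2b^4L$ gives an $\varepsilon$-minimizer in $O(n^5\kappa^2b^4L^2)$ evaluations (Theorem \ref{t.one}).
\item If the covariance of the steps is averaged as well, then a memory of order $n^{12}L^2$ and $O(n^{13}L^3)$ evaluations suffice for every convex function on a ball (Theorem \ref{t.two}).
\item There is a convex valley of aspect ratio $O(\kappa)$ in which isotropic Gaussian search with memory $N$, started near the bottom, needs $\exp(\Omega(\min\{n,\kappa^2/N\}))$ evaluations under every radius rule (Theorem \ref{t.low}). Monotone search is the case $N=1$.
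\end{itemize}
Our powers of $n$ do not compete with those of \cite{KalV,LeeSV}. The results show that the averaged term supplies a working schedule by itself, and that it can turn an exponential cost into a polynomial one. The main observation is that the update (\ref{e.avg}) multiplies volumes in $(x,T)$-space by exactly $\eta$. Consequently, $k$ steps of feedback cost only a factor $\eta^{-k}$ in a deviation inequality, and a spectral gap larger than a constant times $1-\eta$ pays for it.

Section 2 describes the two methods, and Section 3 proves the upper bounds. Section 4 contains the lower bound, and Section 5 collects conclusions and open questions.

\section{Averaged nonmonotone term and algorithm}
In this section we specify the initial data, the radii and the shape of the steps.

We are given an accuracy $\varepsilon>0$, a closed ball $B_0$ of radius $\rho$, and a number $F$ with $f\le F$ on $B_0$. The point $x_0$ is uniform in $B_0$, and $T_0$ is uniform in $[F,F+\varepsilon]$. This replaces the customary choice $T_0=f_0$. All random draws are independent.

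The radius is not adapted. It is drawn from $J$ dyadic scales, much as in \cite{GolKKLSZ}. The first method, NMRS-1, uses the shape matrix $C_k=I$. The second method, NMRS-2, uses an exponentially weighted covariance of the iterates, in the spirit of \cite{HaaST,KjeT}. With $\omega=\eta^4$, it sets
\begin{equation}\label{e.cov}
\bar x_{k+1}=\omega\bar x_k+(1-\omega)x_{k+1},\qquad
C_{k+1}=\omega C_k+\omega(1-\omega)(x_{k+1}-\bar x_k)(x_{k+1}-\bar x_k)^T .
\end{equation}
Here $\bar x_0$ is uniform in $B_0$, and $C_0=\rho^2(I+E)$, where $E$ is symmetric with independent entries $E_{ij}$, $i\le j$, uniform in $[-\frac1{2n},\frac1{2n}]$. Thus $\frac12\rho^2I\preceq C_0\preceq\frac32\rho^2I$.

\medskip
\begin{algorithm}[H]
\DontPrintSemicolon
\KwIn{$B_0$, $F$, $\varepsilon$, $\bar\delta>0$; integers $N\ge2$, $J$, $\km$;}
\KwOut{$x_{\km}$;}
$\eta\leftarrow1-1/N$; draw the initial data;\;
\For{$k=0,\dots,\km-1$}{
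draw $j$ uniformly from $\{1,\dots,J\}$ and a standard Gaussian vector $v_k$;\;
$\widehat x_k\leftarrow x_k+2^{-j}\bar\delta\,C_k^{1/2}v_k$;\;
\lIf{$f(\widehat x_k)\le T_k$}{$x_{k+1}\leftarrow\widehat x_k$}
\lElse{$x_{k+1}\leftarrow x_k$}
$T_{k+1}\leftarrow\eta T_k+(1-\eta)f_{k+1}$;\;
in NMRS-2, update $\bar x_k$ and $C_k$ by (\ref{e.cov});\;
}
\caption{{\bf NMRS} (nonmonotone random search)}
\end{algorithm}
\medskip

Each iteration costs one evaluation. We call Lines 3--6 the \emph{move} and Lines 7--8 the \emph{update}. The update is made after rejected trials as well. By induction,
\begin{equation}\label{e.basic}
f_{k+1}\le T_{k+1}\le T_k,\qquad T_{k+1}-f^*\ge\eta\,(T_k-f^*).
\end{equation}

\section{Convergence analysis}
Let $\Omega_T=\{x\mid f(x)\le T\}$. The \emph{aspect ratio} of a convex body is its diameter divided by its inradius. We use the following assumptions.

\medskip\noindent
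{\bf (H1)} $f=g\circ\Phi$, where $g:\R^n\to\R\cup\{+\infty\}$ is convex and lower semicontinuous, and $\Phi$ is a volume-preserving homeomorphism of $\R^n$. Moreover, $f\le F$ on $B_0$ and $\diam\Omega_{F+\varepsilon}\le D$.

\smallskip\noindent
{\bf (H2)} $b^{-1}\|x-y\|\le\|\Phi(x)-\Phi(y)\|\le b\|x-y\|$ for $x,y\in\Omega_{F+\varepsilon}$, and the sets $K_T=\Phi(\Omega_T)$ have aspect ratio at most $\kappa$ for $f^*+\varepsilon\le T\le F+\varepsilon$.

\medskip
For convex $f$ one takes $\Phi=\mathrm{id}$ and $b=1$. The function $\frac14(x_1-1)^2+(x_2-2x_1^2+1)^2$ studied in \cite{AhoG} is covered by $\Phi(x)=(x_1-1,\,x_2-2x_1^2+1)$ and $\kappa=4$. Its nonsmooth and $n$-dimensional versions \cite{GurO} are covered too, but there $b$ grows at least exponentially with $n$. NMRS-2 is analysed only when $\Phi=\mathrm{id}$ and $f=+\infty$ outside $B_0$. Throughout, $\Delta=F+\varepsilon-f^*$.

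The state of the algorithm is $(x_k,\theta_k)$, with $\theta_k=T_k$ in NMRS-1 and $\theta_k=(T_k,\bar x_k,C_k)$ in NMRS-2. Almost surely it stays in
\[
\cZ=\{(x,\theta)\mid f^*<T\le F+\varepsilon,\ x\in\Omega_T\},
\]
where for NMRS-2 we also require $\bar x\in B_0$ and $0\prec C\preceq4\rho^2I$. We give $\cZ$ the Lebesgue measure, with coordinates $C_{ij}$, $i\le j$, for $C$. The \emph{slices} of a measurable set $\cB\subseteq\cZ$ are the sets $\cB_\theta=\{x\mid(x,\theta)\in\cB\}$. We say that $\cB$ has \emph{relative size at most $s$} if $\vol\cB_\theta\le s\vol\Omega_T$ for every $\theta$.

\begin{lem}\label{l.level}
Suppose that (H1) holds. Then the set
\[
\cB^*=\Big\{(x,\theta)\in\cZ\ \Big|\ T-f(x)<\frac{T-f^*}{8n}\Big\}
\]
has relative size at most $1/8$. If $(x_{j+1},\theta_j)\in\cB^*$ for fewer than half of the indices $0\le j<k$, then
\[
f_k-f^*\le T_k-f^*\le\Delta\,e^{-k/(16nN)} .
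\]
\end{lem}

\begin{proof}
Let $w^*$ minimize $g$. Convexity gives
\begin{equation}\label{e.hom}
w^*+s(K_T-w^*)\subseteq K_{f^*+s(T-f^*)}\qquad(0\le s\le1).
\end{equation}
In particular, $K_T$ is a convex body for $f^*<T\le F+\varepsilon$. For $s=1-1/(8n)$ we have $s^n\ge7/8$, which proves the first claim because $\Phi$ preserves volume. If $(x_{j+1},\theta_j)\notin\cB^*$, then $T_{j+1}-f^*\le(1-\frac1{8nN})(T_j-f^*)$. Together with (\ref{e.basic}), this gives the second claim.
\end{proof}

It remains to show that the iterates do not spend most of their time in a set of small relative size. Two properties of an iteration are used.

First, the move keeps $\theta$ fixed and draws $x$ from a Markov kernel $P_\theta$ on $\Omega_T$ that is symmetric with respect to Lebesgue measure. Second, the update keeps $x$ fixed and applies to $\theta$ a diffeomorphism with constant Jacobian determinant
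\[
\nu=\eta\quad\textrm{(NMRS-1)},\qquad \nu=\eta\,\omega^{n(n+3)/2}\quad\textrm{(NMRS-2)}.
\]
Indeed, its Jacobian matrix is triangular with diagonal entries $\eta$ and $\omega$.

Let $p_0$ be the density of $(x_0,\theta_0)$, and put $A_k=\nu^{-k}\|p_0\|_\infty\vol\cZ\ge1$. Our initial data give
\begin{equation}\label{e.A0}
A_0\le\frac\Delta\varepsilon\Big(\frac D\rho\Big)^n\quad\textrm{(NMRS-1)},\qquad
A_0\le\frac\Delta\varepsilon\,(8n)^{n(n+1)/2}\quad\textrm{(NMRS-2)}.
\end{equation}
For $0<\lambda\le1$, we call a measurable set $\cG\subseteq\cZ$ \emph{$\lambda$-mixing} if
\begin{equation}\label{e.mix}
\Var(P_\theta\psi)\le(1-\lambda)\Var\psi
\end{equation}
for every $\theta$ and every nonnegative $\psi\in L^2(\Omega_T)$ that vanishes outside $\cG_\theta$. Variances refer to the uniform distribution $\pi$ on $\Omega_T$.

The next lemma is the key step. For a fixed kernel, estimating a weighted transition operator in $L^2$ is the usual route to a Chernoff bound, see {\sc Gillman} \cite{Gil}. We make this estimate on the whole of $\cZ$, where the feedback is only a change of variables.

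\begin{lem}\label{l.feed}
Suppose that (H1) holds.\\
(i) The state $(x_k,\theta_k)$ has a density bounded by $A_k/\vol\cZ$. Hence it lies in a given set of relative size at most $s$ with probability at most $A_ks$.\\
(ii) Let $\cG$ be $\lambda$-mixing, let $\cB$ have relative size at most $1/8$, and let $0\le i<k$. Consider the event that $(x_j,\theta_j)\in\cG$ for all $i\le j<k$ and $(x_{j+1},\theta_j)\in\cB$ for at least half of these $j$. Its probability is at most
\[
A_k\,e^{-\lambda(k-i)/50}.
\]
\end{lem}

\begin{proof}
Let $P$ act on functions on $\cZ$ by applying $P_\theta$ in each slice, and let $\Psi:\cZ\to\cZ$ be the update. By symmetry, the move turns a density $p$ into $Pp$. The update turns a density $p$ into $\nu^{-1}p\circ\Psi^{-1}$, extended by zero outside $\Psi(\cZ)$. Since $\|Pp\|_\infty\le\|p\|_\infty$, we get (i).

For (ii), put $\gamma=\lambda/2$. Fix $\theta$, let $\psi$ be as in (\ref{e.mix}) with mean $\mu$, and write $P_\theta\psi=\mu+h$. Then $h$ has mean zero, and $(\mu+h)^2\le2\mu^2+2h^2$ gives
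\begin{equation}\label{e.slice}
\int(1+\gamma\one_{\cB_\theta})(P_\theta\psi)^2\,d\pi
\le\Big(1+\frac\gamma4\Big)\mu^2+(1+2\gamma)(1-\lambda)\Var\psi
\le\Big(1+\frac\gamma4\Big)\int\psi^2\,d\pi .
\end{equation}
For $i\le j\le k$, define
\[
W_j=\prod_{l=i}^{j-1}\one_\cG(x_l,\theta_l)\,\big(1+\gamma\one_\cB(x_{l+1},\theta_l)\big)^{1/2},
\]
and let $q_j$ be the density of the measure $S\mapsto\E[W_j\one_S(x_j,\theta_j)]$. By the Markov property,
\[
q_{j+1}=\nu^{-1}\big[(1+\gamma\one_\cB)^{1/2}P(\one_\cG q_j)\big]\circ\Psi^{-1}.
\]
We change variables and apply (\ref{e.slice}) in every slice. In the norm of $L^2(\cZ)$, this yields
\[
\|q_{j+1}\|_2^2\le\nu^{-1}(1+\gamma/4)\|q_j\|_2^2 .
\]
As $q_i$ is a probability density, (i) gives $\|q_i\|_2^2\le A_i/\vol\cZ$. By the Cauchy--Schwarz inequality,
\[
(\E W_k)^2\le\|q_k\|_2^2\vol\cZ\le A_k(1+\gamma/4)^{k-i}.
\]
On the event in question, $W_k\ge(1+\gamma)^{(k-i)/4}\ge2^{\gamma(k-i)/4}$. Markov's inequality bounds its probability by
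\[
A_k^{1/2}\exp\Big(-\gamma(k-i)\Big(\frac{\log2}4-\frac18\Big)\Big)\le A_k\,e^{-\gamma(k-i)/25}.\qedhere
\]
\end{proof}

We next show that the move mixes outside an exponentially thin boundary layer. We need a weighted isoperimetric inequality of {\sc Lov\'asz \& Vempala} \cite[Theorem 2.1]{LovV}, in the following form. Let $K$ be a convex body with uniform distribution $\pi$. If $[p,q]$ is the chord of $K$ through $u$ and $v$, in the order $p,u,v,q$, put
\[
d_K(u,v)=\frac{\|u-v\|\,\|p-q\|}{\|p-u\|\,\|v-q\|}.
\]
Let $S_1,S_2,S_3$ be a measurable partition of $K$. Let $h\ge0$ satisfy $h(w)\le\frac13\min\{1,d_K(u,v)\}$ whenever $u\in S_1$, $v\in S_2$ and $w$ lies on their chord. Then
\begin{equation}\label{e.iso}
\pi(S_3)\ge\pi(S_1)\,\pi(S_2)\int h\,d\pi .
\end{equation}
The proof below follows the conductance argument of \cite{LovV}. Steps proportional to the distance from the boundary also appear in \cite{NarRS}, and volume-preserving bi-Lipschitz images of convex bodies in \cite{AbbBGM}.

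If $K$ has inradius $r$, then shrinking $K$ towards the centre of a largest inscribed ball shows that
\begin{equation}\label{e.layer}
\pi\{w\mid\dist(w,\partial K)\ge sr\}\ge(1-s)^n\ge1-ns\qquad(0\le s\le1).
\end{equation}

\begin{lem}\label{l.gap}
Let $K$ be a convex body of aspect ratio at most $\kappa$, and let $\Omega=\Phi^{-1}(K)$, where $\Phi$ is a volume-preserving homeomorphism of $\R^n$ that is $b$-bi-Lipschitz on $\Omega$. Let $P$ be the move on $\Omega$ with $C=I$ and $\bar\delta\ge\diam\Omega$. Put $d(x)=\dist(\Phi(x),\partial K)$ and
\[
\Omega^\circ=\{x\in\Omega\mid d(x)\ge8b\sqrt n\,2^{-J}\bar\delta\}.
\]
Then $\Var(P\psi)\le(1-\lambda)\Var\psi$ for all nonnegative $\psi\in L^2(\Omega)$ vanishing outside $\Omega^\circ$, where
\[
\lambda=\frac{c_0}{Jn^3\kappa^2b^4}
\]
and $c_0\in(0,1]$ is an absolute constant.
\end{lem}

\begin{proof}
Write $\sigma_j=2^{-j}\bar\delta$, let $\varphi_j$ be the centred Gaussian density with covariance $\sigma_j^2I$, and put $\ell(x)=d(x)/(8b\sqrt n)$. Thus $\Omega^\circ=\{\ell\ge\sigma_J\}$. The function $d$ is $b$-Lipschitz on $\Omega$ and vanishes on $\partial\Omega$. Hence the ball of radius $d(x)/b$ around $x$ lies in $\Omega$, and $\ell<\sigma_1$. The set $I(x)=\{j\le J\mid\ell(x)/3<\sigma_j\le2\ell(x)\}$ has at most three elements. Therefore
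\[
Q(x,y)=\frac13\sum_{j\in I(x)\cap I(y)}\varphi_j(x-y)
\]
is a symmetric kernel on $\Omega$ with $Q(x,\Omega)\le1$, where $Q(x,S)=\int_SQ(x,y)\,dy$.

\emph{Step 1: overlap.} Let $u\in\Omega^\circ$ and $\|u-v\|\le\ell(u)/2$. Choose $j$ with $\sigma_j\le\ell(u)<2\sigma_j$. The ball $B$ of radius $4\sqrt n\,\sigma_j\le d(u)/(2b)$ around $u$ lies in $\Omega$ and contains $v$. On $B$ we have $\ell(u)/2\le\ell\le3\ell(u)/2$, so $j\in I(y)$ for all $y\in B$. The densities $\varphi_j(\cdot-u)$ and $\varphi_j(\cdot-v)$ have total variation distance at most $\|u-v\|/(2\sigma_j)\le1/2$. By Markov's inequality, the first has mass at most $1/16$ outside $B$. Hence
\begin{equation}\label{e.over}
\int_\Omega\min\{Q(u,y),Q(v,y)\}\,dy\ge\frac13\Big(1-\frac12-\frac1{16}\Big)\ge\frac18 .
\end{equation}

\emph{Step 2: conductance.} Let $S\subseteq\Omega^\circ$ be measurable and $S^c=\Omega\setminus S$. Put
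\[
S_1=\{u\in S\mid Q(u,S^c)<\tfrac1{16}\},\qquad S_2=\{v\in S^c\mid Q(v,S)<\tfrac1{16}\},
\]
and $S_3=\Omega\setminus(S_1\cup S_2)$. For $u\in S_1$ and $v\in S_2$, inequality (\ref{e.over}) fails. Of these two points, the one with the larger value of $\ell$ belongs to $\Omega^\circ$. So Step 1 gives $\|u-v\|>\frac12\max\{\ell(u),\ell(v)\}$. For $u'=\Phi(u)$ and $v'=\Phi(v)$, it follows that
\[
\|u'-v'\|\ge\beta\max\{d(u),d(v)\},\qquad\beta=\frac1{16b^2\sqrt n}.
\]
Let $[p,q]$ be the chord through $u'$ and $v'$. The function $\dist(\cdot,\partial K)$ is concave on $K$ and vanishes at $p$. For $w\in[u',q]$ we thus have
\[
\dist(w,\partial K)\le d(u)\,\frac{\|p-q\|}{\|p-u'\|}\le\frac{\diam K}\beta\,d_K(u',v').
\]
By symmetry, the last bound also holds for $w\in[p,v']$. So (\ref{e.iso}) applies to the sets $\Phi(S_i)$ with $h=\beta\dist(\cdot,\partial K)/(3\diam K)$. By (\ref{e.layer}), $\int h\,d\pi\ge\iota:=\beta/(3(n+1)\kappa)$.

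Let $m=\min\{\pi(S),\pi(S^c)\}$, and consider the flow
\[
\mathcal F=\int_SQ(u,S^c)\,d\pi(u)=\int_{S^c}Q(v,S)\,d\pi(v).
\]
If $\pi(S_1)<\pi(S)/2$ or $\pi(S_2)<\pi(S^c)/2$, then $\mathcal F\ge m/32$. Otherwise $\pi(S_1)\pi(S_2)\ge m/8$, and $\mathcal F\ge\pi(S_3)/32\ge\iota m/256$. In all cases, $\mathcal F\ge\phi m$ with $\phi=\iota/256$.

\emph{Step 3: Cheeger's argument} (cf.\ \cite{LawS}). Put $\mathcal E(\chi)=\frac12\iint Q(x,y)(\chi(x)-\chi(y))^2\,dy\,d\pi(x)$. Let $t\ge0$ be a median of $\psi$, and let $\chi$ be $(\psi-t)_+$ or $(t-\psi)_+$. For $s>0$, the set $\{\chi^2>s\}$ has measure at most $1/2$, and either it or its complement lies in $\Omega^\circ$. Integrating the bound of Step 2 over $s$ and using the Cauchy--Schwarz inequality, we get
\[
\phi\int\chi^2d\pi\le\frac12\iint Q(x,y)\,|\chi(x)^2-\chi(y)^2|\,dy\,d\pi(x)\le\Big(2\,\mathcal E(\chi)\int\chi^2d\pi\Big)^{1/2}.
\]
The two values of $\mathcal E(\chi)$ add up to at most $\mathcal E(\psi)$. Hence $\mathcal E(\psi)\ge\frac12\phi^2\Var\psi$.

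The trial density $J^{-1}\sum_j\varphi_j(x-y)$ is at least $3Q(x,y)/J$. Therefore
\[
\langle\psi,(I-P)\psi\rangle_\pi\ge\frac{3\phi^2}{2J}\Var\psi\ge\lambda\Var\psi
\]
for a suitable $c_0$. Finally, $0\preceq P\preceq I$, because Gaussian kernels are positive semidefinite and rejection adds a nonnegative multiplication operator. With $\psi_0=\psi-\int\psi\,d\pi$, we conclude that $\Var(P\psi)=\|P\psi_0\|_\pi^2\le\langle\psi_0,P\psi_0\rangle_\pi\le(1-\lambda)\Var\psi$.
\end{proof}

We can now prove the two complexity bounds. In both, $c$ is a sufficiently large absolute integer constant. In their proofs, the constants hidden in $O(\cdot)$ do not depend on $c$.

\begin{thm}\label{t.one}
Suppose that (H1) and (H2) hold. Let $0<p<1$, and let $L$ be an integer with $L\ge\log\frac{e\,nb\kappa D\Delta}{\rho\,\varepsilon\,p}$. Run NMRS-1 with
\[
\bar\delta=D,\qquad J=cnL,\qquad N=\lceil c^2n^4\kappa^2b^4L\rceil,\qquad\km=16nNL .
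\]
Then $f(x_{\km})\le f^*+\varepsilon$ with probability at least $1-p$.
\end{thm}

\begin{proof}
By (\ref{e.A0}) and $\eta^{-N}\le4$, we have $A_{\km}=e^{O(nL)}$. Let
\[
\cG=\{(x,T)\in\cZ\mid T\ge f^*+\varepsilon,\ x\in\Omega_T^\circ\},
\]
with $\Omega_T^\circ$ as in Lemma \ref{l.gap}. That lemma shows that $\cG$ is $\lambda$-mixing with $\lambda N\ge c_0c$.

The body $K_{F+\varepsilon}$ contains $\Phi(B_0)$, so its inradius is at least $2\rho/(b\kappa)$. By (\ref{e.hom}), the inradius of $K_T$ is at least $2\rho\varepsilon/(b\kappa\Delta)$ for $T\ge f^*+\varepsilon$. By (\ref{e.layer}), the set of states outside $\cG$ with $T\ge f^*+\varepsilon$ has relative size at most
\[
4n^{3/2}b^2\kappa\,\frac{D\Delta}{\rho\,\varepsilon}\,2^{-J}\le e^{2L}2^{-J}.
\]

Suppose that $T_{\km}>f^*+\varepsilon$. Then $T_k>f^*+\varepsilon$ for all $k\le\km$. Either some state with $k<\km$ lies in the set just described, or all these states lie in $\cG$. Moreover, since $\Delta e^{-L}\le\varepsilon$, Lemma \ref{l.level} shows that $(x_{k+1},T_k)\in\cB^*$ for at least half of these $k$. The two parts of Lemma \ref{l.feed} give
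\[
\Prob(T_{\km}>f^*+\varepsilon)\le e^{O(nL)}\Big(\km\,e^{2L}\,2^{-cnL}+e^{-16c_0c\,nL/50}\Big).
\]
As $\km\le c^2e^{O(L)}$, the right-hand side is at most $e^{-L}\le p$ if $c$ is large. Since $f(x_{\km})\le T_{\km}$, the result follows.
\end{proof}

Theorem \ref{t.one} remains true for the weights of {\sc Zhang \& Hager}, namely $\eta_k=\eta Q_k/Q_{k+1}$ with $Q_0=1$ and $Q_{k+1}=\eta Q_k+1$. They satisfy $\eta_k\le\eta$ and $\eta_0\cdots\eta_{k-1}\ge\eta^k/N$. So Lemma \ref{l.level} is unchanged, and $A_k$ grows by a factor of at most $N\le c^2e^{O(L)}$.

For convex functions, averaging the shape matrix removes the aspect ratio from the bound.

\begin{thm}\label{t.two}
Suppose that $f$ is convex and lower semicontinuous, $f\le F$ on $B_0$, and $f=+\infty$ outside $B_0$. Let $0<p<1$, and let $L$ be an integer with $L\ge\log\frac{e\,n\Delta}{\varepsilon p}$. Run NMRS-2 with
\[
\bar\delta=2^{10}n,\qquad J=cn^3L,\qquad N=c^2n^{12}L^2,\qquad\km=16nNL .
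\]
Then $f(x_{\km})\le f^*+\varepsilon$ with probability at least $1-p$.
\end{thm}

\begin{proof}
The method commutes with translations and dilations, so we may assume that $B_0$ is the unit ball. By (\ref{e.A0}), $A_{\km}=e^{O(n^3L)}$. Let $w_T(u)=\max_{x,y\in\Omega_T}u^T(x-y)$ be the width of $\Omega_T$, and write $w_k=w_{T_k}$. From $\Omega_{T_0}=B_0$, (\ref{e.basic}) and (\ref{e.hom}), we get
\begin{equation}\label{e.width}
w_0(u)=2\|u\|,\qquad\eta^{k-j}w_j(u)\le w_k(u)\le w_j(u)\quad(j\le k).
\end{equation}
Induction on (\ref{e.cov}) shows that, for all $u\in\R^n$ and $t\in\R$,
\begin{equation}\label{e.id}
u^TC_ku+(u^T\bar x_k-t)^2=\omega^k\big[u^TC_0u+(u^T\bar x_0-t)^2\big]+(1-\omega)\sum_{j=1}^k\omega^{k-j}(u^Tx_j-t)^2 .
\end{equation}
Call $\theta=(T,\bar x,C)$ \emph{good} if
\begin{equation}\label{e.good}
2^{-19}n^{-2}w_T(u)^2\le u^TCu\le2w_T(u)^2\qquad\textrm{for all }u\in\R^n .
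\end{equation}

\emph{Step 1: deterministic bounds.} Take $t=u^Tx^*$ in (\ref{e.id}), where $x^*$ minimizes $f$. Then $|u^Tx_j-t|\le w_j(u)$, and the square bracket is at most $2w_0(u)^2$. By (\ref{e.width}) and $\omega=\eta^4$,
\[
u^TC_ku\le\Big(2\eta^{2k}+(1-\eta^4)\sum_{i=0}^{k-1}\eta^{2i}\Big)w_k(u)^2\le2w_k(u)^2 .
\]
So the upper bound in (\ref{e.good}) always holds. For $k\le N$ we have $C_k\succeq\omega^NC_0\succeq2^{-9}I$, and hence $\theta_k$ is good.

\emph{Step 2: good states mix.} If $\theta$ is good, then all widths of $C^{-1/2}\Omega_T$ in unit directions lie in $[2^{-1/2},2^{10}n]$. By Steinhagen's theorem \cite{Ste}, the inradius of a convex body is at least its minimal width divided by $2\sqrt{n+1}$. So $C^{-1/2}\Omega_T$ has inradius at least $1/(4\sqrt n)$, diameter at most $\bar\delta$, and aspect ratio at most $2^{12}n^{3/2}$. In the coordinates $C^{-1/2}x$, the move is that of Lemma \ref{l.gap} with $\Phi=\mathrm{id}$. Hence
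\[
\cG=\{(x,\theta)\in\cZ\mid\theta\textrm{ is good},\ C^{-1/2}x\in(C^{-1/2}\Omega_T)^\circ\}
\]
is $\lambda$-mixing with $\lambda N=2^{-24}c_0c\,n^3L$. By (\ref{e.layer}), the states outside $\cG$ with good $\theta$ form a set of relative size at most $2^{15}n^32^{-J}$. Let $\mathcal A_1$ be the event that this set is visited at some time $k<\km$.

\emph{Step 3: slabs.} Put $\tau=\eta^{\km}/(64n)$. Choose a set $\mathcal N$ of pairs $(u',t')$ with $\|u'\|=1$ such that every pair $(u,t)$ with $\|u\|=1$ and $|t|\le1$ satisfies $\|u-u'\|\le\tau$ and $|t-t'|\le\tau$ for one of them. We can arrange that $|\mathcal N|\le(3/\tau)^{n+1}=e^{O(n^2L)}$.

The body $\Omega_T$ contains two cones of total height $w_T(u')$ over any of its sections orthogonal to $u'$. So the density of $u'^Tx$ under $\pi$ is at most $n/w_T(u')$, and
\[
\cB(u',t')=\{(x,\theta)\in\cZ\mid|u'^Tx-t'|\le w_T(u')/(16n)\}
\]
has relative size at most $1/8$. Let $\mathcal A_2$ be the union of the events of Lemma \ref{l.feed}(ii) for these sets, over all $(u',t')\in\mathcal N$ and $N<k<\km$, with $i=k-N$. Let $\mathcal A_3$ be the event of Lemma \ref{l.feed}(ii) for $\cB^*$, with $i=0$ and $k=\km$. Then
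\[
\Prob(\mathcal A_1\cup\mathcal A_2\cup\mathcal A_3)\le A_{\km}\Big(\km2^{15}n^32^{-J}+(\km|\mathcal N|+1)\,e^{-\lambda N/50}\Big).
\]
Both $J$ and $\lambda N$ are fixed multiples of $cn^3L$, and all other factors are at most $c^2e^{O(n^3L)}$. So this probability is at most $e^{-L}\le p$ if $c$ is large.

\emph{Step 4: induction.} Suppose that none of the three events occurs. We show that $(x_k,\theta_k)\in\cG$ for all $k<\km$. As $\mathcal A_1$ does not occur, it suffices to show that $\theta_k$ is good. By Step 1, we may assume that $k>N$ and that all earlier states lie in $\cG$.

Fix a unit vector $u$, put $t=u^T\bar x_k$, and take a nearby pair $(u',t')\in\mathcal N$. Since $\mathcal A_2$ does not occur, more than half of the indices $k-N\le j<k$ satisfy $(x_{j+1},\theta_j)\notin\cB(u',t')$. By (\ref{e.width}), $w_j(u')\ge w_k(u)-2\tau$ and $w_k(u)\ge128n\tau$. For these indices we obtain
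\[
|u^Tx_{j+1}-t|\ge\frac{w_k(u)-2\tau}{16n}-2\tau\ge\frac{w_k(u)}{32n}.
\]
Their weights in (\ref{e.id}) are at least $(1-\omega)\omega^N\ge2^{-8}/N$. Hence $u^TC_ku\ge2^{-19}n^{-2}w_k(u)^2$, and $\theta_k$ is good.

Finally, since $\mathcal A_3$ does not occur, Lemma \ref{l.level} gives $f(x_{\km})-f^*\le\Delta e^{-L}\le\varepsilon$.
\end{proof}

In Theorem \ref{t.one} the memory depends on the accuracy because there are only $J$ radii. If the step is sampled exactly along a line, then one fixed weight gives linear convergence, and we can determine the order of the rate.

\begin{thm}\label{t.lin}
Suppose that (H1) holds with $\Phi=\mathrm{id}$, and that $\Omega_T$ has aspect ratio at most $\kappa$ for all $f^*<T\le F+\varepsilon$. Replace the move of NMRS-1 by a hit-and-run step, that is, let $x_{k+1}$ be uniform on the chord of $\Omega_{T_k}$ through $x_k$ in the direction $v_k$. If $N\ge cn^2\kappa^2$, then almost surely
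\[
f_k-f^*\le\Delta\,e^{-k/(16nN)}\qquad\textrm{for all large }k .
\]
If, in addition, $f(x)-f^*\ge\mu\|x-x^*\|$ for some $\mu>0$, some $x^*$ and all $x$, then almost surely $f_k-f^*\ge e^{-3k/(nN)}$ for all large $k$.
\end{thm}

\begin{proof}
The hit-and-run operator is an average of orthogonal projections, so it is symmetric and positive semidefinite. In particular, Lemma \ref{l.feed} applies. Its conductance is at least a constant times $1/(n\kappa)$ by \cite[Theorem 4.2]{LovV}. By Cheeger's inequality \cite{LawS}, $\cZ$ is therefore $\lambda$-mixing with $\lambda\ge150/N$ if $c$ is large. By Lemmas \ref{l.level} and \ref{l.feed}(ii), the first inequality fails at time $k$ with probability at most $A_0\eta^{-k}e^{-3k/N}\le A_0e^{-k/N}$.

Under the additional assumption, Lemma \ref{l.feed}(i) bounds $\Prob(f_k-f^*\le s)$ by $\eta^{-k}s^n$ times a number independent of $k$ and $s$. For $s=e^{-3k/(nN)}$ this is summable in $k$. The Borel--Cantelli lemma gives both claims.
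\end{proof}

\section{Comparison with monotone and short-memory methods}
In this section we show that no radius rule can make up for a short memory. We consider the sharp valley
\begin{equation}\label{e.ridge}
f(y,z)=\|y\|+a|z|,\qquad y\in\R^m,\quad z\in\R,\quad m=n-1\ge3,\quad0<a\le1,
\end{equation}
a form of the sharp ridge used to test evolution strategies, cf.\ \cite{OymBS}. Its level sets have aspect ratio at most $3/a$. We allow every method of the following kind.

\medskip\noindent
{\bf (H3)} At iteration $k$, the method chooses $\delta_k>0$ and a threshold $V_k\le T_k$ as arbitrary, possibly randomized, functions of $f$ and the past. It then draws a fresh standard Gaussian vector $v_k$. It moves to $x_k+\delta_kv_k$ if $f(x_k+\delta_kv_k)\le V_k$, and stays at $x_k$ otherwise. The numbers $T_k$ are determined by the past, are nonincreasing, and satisfy $f_k\le T_k$. For a fixed $\eta\in[0,1)$, every accepted trial is followed by $T_{k+1}\le\eta T_k+(1-\eta)f_{k+1}$.

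\medskip
For $\eta=0$, this includes monotone search with simple or sufficient decrease. It also includes NMRS-1, and the term (\ref{e.avg}) with weights $\eta_k\le\eta$, whether or not rejected trials are counted. The truncated average of \cite{AhoG} with window $M$ equals
\[
T_k-\eta_{k-1}\cdots\eta_{k-M}\,(T_{k-M}-f_{k-M})\le T_k\qquad(k\ge M),
\]
so the first nonmonotone term of that paper is an admissible threshold $V_k$.

\begin{lem}\label{l.anti}
Let $\xi\in\R^m$ and $\zeta\in\R$ be independent standard Gaussians, let $\beta\in\R^m$, and put $W=\|\beta+\xi\|+a\zeta$. For all $t\in\R$ and $0<U\le\sqrt m$,
\[
\E\big[-\zeta\,\one_{\{W\le t\}}\big]\le3aU^2\,\E(t-W)_++12a\sqrt m\,e^{-U^2/128}.
\]
\end{lem}

\begin{proof}
Put $R=\|\beta+\xi\|$, $u(\xi)=\Prob(W\le t\mid\xi)$ and $\Gamma(t)=\Prob(W\le t)$. If $\varphi$ is the standard normal density, then
\[
\E\big[-\zeta\,\one_{\{W\le t\}}\big]=\E\,\varphi\big((t-R)/a\big)=a\,\Gamma'(t).
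\]
The unit vector field $(\beta+\xi)/R$ has the locally integrable divergence $(m-1)/R$, and the derivative of $u$ along it is $-a^{-1}\varphi((t-R)/a)$. Gaussian integration by parts gives
\[
\Gamma'(t)=\E[u(\xi)Z],\qquad Z=\frac{m-1-\|\xi\|^2-\beta^T\xi}R .
\]
Since $0\le u\le1$, we get $\Gamma'\le U\Gamma+\epsilon$ on $\R$, where $\epsilon=\E(Z-U)_+$. By Gronwall's inequality, $\Gamma(t)\le3\Gamma(t-s)+2\epsilon/U$ for $0\le s\le1/U$. We average over $s$ and use $\int_{-\infty}^t\Gamma=\E(t-W)_+$. This yields $\Gamma(t)\le3U\,\E(t-W)_++2\epsilon/U$, and hence
\[
\Gamma'(t)\le3U^2\,\E(t-W)_++3\epsilon .
\]

It remains to bound $\epsilon$. Put $r=(m+\|\beta\|^2)^{1/2}\ge U$. We use the Gaussian tail bound and
\begin{equation}\label{e.chi}
\Prob(\|\xi\|^2\le m-s)\le e^{-s^2/(4m)}\qquad(s\ge0),
\end{equation}
see \cite{LauM}. They show that $\|\xi\|^2\ge m-Ur/4$ and $\beta^T\xi\ge-Ur/4$ with probability at least $1-2e^{-U^2/64}$. In that case $R^2\ge r^2-3Ur/4\ge r^2/4$, and so $Z\le U$.

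Among balls of a given radius, the centred one has the largest Gaussian measure. Thus $\E R^{-2}\le\E\|\xi\|^{-2}=1/(m-2)$. As $|Z|\le m/R+\|\xi\|$, it follows that $\E Z^2\le8m$. The Cauchy--Schwarz inequality now gives $\epsilon\le4\sqrt m\,e^{-U^2/128}$.
\end{proof}

\begin{thm}\label{t.low}
Suppose that a method satisfying (H3) is applied to (\ref{e.ridge}) from $x_0=(y_0,z_0)$, with $1\le T_0\le2$. Put
\[
U^2=\min\Big\{n-1,\ \frac{1-\eta}{6a^2}\Big\}.
\]
Then, for every $\km\ge1$,
\[
\Prob\Big(\min_{k\le\km}f_k<\frac12\Big)\le4\,(T_0-az_0)+33\,\km\,e^{-U^2/128}.
\]
\end{thm}

\begin{proof}
Put $\epsilon=e^{-U^2/128}$. The bound is trivial if $U<1$, so assume that $U\ge1$. Then $a^2\le1/6$. Write $x_k=(y_k,z_k)$ and $v_k=(\xi_k,\zeta_k)$. Call iteration $k$ \emph{short} if $\delta_k\le4/\sqrt m$, and \emph{long} otherwise. Call it \emph{exceptional} if it is long and accepted, or if it is short and $z_k+\delta_k\zeta_k<0$.

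Given the past, an iteration with $az_k\ge1/2$ is exceptional with probability at most $\epsilon$. Indeed, acceptance requires $\|y_k+\delta_k\xi_k\|\le2$. For a long iteration, this has probability at most $\Prob(\|\xi_k\|\le\sqrt m/2)\le e^{-9m/64}$ by (\ref{e.chi}). A short iteration is exceptional only if $\zeta_k<-\sqrt m/8$, which has probability at most $e^{-m/128}$.

Let $h_k=T_k-az_k\ge0$. As long as no exceptional iteration has been made, put
\[
Y_k=h_k+\tfrac12(T_0-T_k)=\tfrac12(T_0+T_k)-az_k,
\]
and put $Y_k=0$ afterwards. In the first case,
\begin{equation}\label{e.zk}
f_k\ge az_k\ge T_0-2Y_k\ge1-2Y_k .
\end{equation}

Consider an iteration $k$ not preceded by an exceptional one. If it is long, then $Y_{k+1}\le Y_k$. If it is short, put $W=\|y_k/\delta_k+\xi_k\|+a\zeta_k$, $t=(V_k-az_k)/\delta_k$ and
\[
X=\delta_k\Big(-a\zeta_k-\frac{1-\eta}2\,(t-W)\Big)\one_{\{W\le t\}} .
\]
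We claim that $Y_{k+1}\le Y_k+X$. If the iteration is not exceptional, then the trial is accepted exactly when $W\le t$. In that case
\[
T_k-T_{k+1}\ge(1-\eta)(V_k-f_{k+1})=(1-\eta)\,\delta_k(t-W),
\]
and the claim follows. After a rejection, $Y_{k+1}\le Y_k$ and $X=0$. If the iteration is exceptional, then $Y_{k+1}=0$, while $\delta_k(t-W)\le h_k-a\delta_k\zeta_k$ shows that $X\ge-h_k\ge-Y_k$. This proves the claim.

By Lemma \ref{l.anti} and $3a^2U^2\le(1-\eta)/2$, the conditional expectation of $X$ is at most $12a^2\delta_k\sqrt m\,\epsilon\le8\epsilon$. So $Y_k+8\epsilon(\km-k)$, $k\le\km$, is a nonnegative supermartingale, and
\[
\Prob\Big(\max_{k\le\km}Y_k>\frac14\Big)\le4h_0+32\,\km\,\epsilon .
\]
If $\max_kY_k\le1/4$, then by (\ref{e.zk}) the first exceptional iteration, if there is one, starts from a point with $az_k\ge1/2$. Such an iteration occurs with probability at most $\km\epsilon$. In the remaining case, (\ref{e.zk}) gives $f_k\ge1/2$ for all $k\le\km$.
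\end{proof}

\begin{cor}\label{c.sep}
For the function (\ref{e.ridge}), let $B_0$ have centre $(0,1.01/a)$, and take $\rho=\varepsilon=1/200$ and $F=1.02$.\\
(i) With the parameters of Theorem \ref{t.one}, NMRS-1 reaches $f\le1/200$ in $O(n^5a^{-2}\log^2(n/a))$ evaluations with probability at least $0.9$.\\
(ii) Let a method satisfying (H3) start from $x_0\in B_0$ with $f_0\le T_0\le F+\varepsilon$. With probability at least $0.9$, it has $f_k\ge1/2$ for all $k\le e^{U^2/128}/2000$.
\end{cor}

\begin{proof}
For (i), apply Theorem \ref{t.one} with $b=1$, $\kappa=D=3/a$ and $p=0.1$. For (ii), note that $1\le T_0\le2$ and $T_0-az_0\le0.02$, and apply Theorem \ref{t.low}.
\end{proof}

Example 1 is the case $a=1/\sqrt n$ and $\eta=0$. To compare memories, let $\kappa=3/a\to\infty$ and $n=\lceil\log^2\kappa\rceil$. By (i), a memory and a number of evaluations of order $\kappa^2(\log\kappa)^{O(1)}$ suffice. By (ii), a memory of at most $\kappa^2/\log^2\kappa$ forces $\kappa^{\Omega(\log\kappa)}$ evaluations. Hence the exponent of $\kappa$ in the memory of Theorem \ref{t.one} cannot be lowered.

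\section{Concluding remarks}
For random search, we have proved the effect that motivates averaged nonmonotone terms. With a short memory, isotropic Gaussian search stalls at the bottom of a sharp valley under every radius rule. With a long memory, it has polynomial complexity in the curved and nonsmooth valleys described by (H1) and (H2). When the covariance is averaged too, it has polynomial complexity for all convex functions on a ball.

Several questions remain. The powers of $n$ and the constants are far too large to guide the choice of parameters, and we report no numerical experiments. Our upper bounds cover neither the maximum rule nor averages truncated to a window shorter than the run, because these updates are not invertible. The lower bound concerns isotropic steps, and we do not know whether monotone search with an adapted covariance can have polynomial complexity on all convex functions. Finally, Lemma \ref{l.feed} uses only a symmetric move, an update of known Jacobian and a bounded initial density on a state space of finite volume. It may therefore be useful for other adaptive sampling and search methods with constant learning rates.

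\end{document}
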